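# Misspecified ML-Estimation of Shape with Incomplete Elliptical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

With complete elliptical data, an ML-estimator based on a wrong density generator is still Fisher consistent for the shape matrix. We ask which generators keep this property if complete and incomplete records occur together and the data are missing completely at random. We answer the question for all positive, nonincreasing, continuously differentiable generators. If the number of observed attributes takes at least three values, only the Gaussian generator remains. If it takes exactly two values, the solutions form, up to scale, a one-parameter family. Its weight functions start at the Gaussian one and converge to Tyler's. For almost every scatter matrix, the $t$-likelihood fails even for normal data, and estimating the degrees of freedom does not restore Fisher consistency over the elliptical class. Under finite Fisher information, and again for almost every scatter matrix, the same list describes when an unknown generator costs no information about shape.

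**Keywords:** Adaptivity; Elliptical distribution; Incomplete data; Misspecification; Power weight function; Shape matrix.

## 1. Motivation

A standard way to analyze incomplete and heavy-tailed data is to maximize the observed-data likelihood of a multivariate $t$-distribution or of another elliptical model. See Little (1988), Lange et al. (1989), Liu and Rubin (1995) and, more recently, Liu and Palomar (2019) as well as Greco et al. (2026). The chosen density generator is rarely believed to be the true one. With complete data this does little harm, because a wrong generator only multiplies the scatter functional by a constant (Maronna, 1976). Correlations, regression coefficients and principal axes are unaffected.

With incomplete data, each number of observed attributes comes with its own constant, and these constants have to agree. This is the critical scaling condition of Frahm et al. (2018). They note that the Gaussian and Tyler's weight function satisfy it automatically. Both can be derived from a likelihood (Frahm and Jaekel, 2010). To connect the two cases, Frahm et al. (2018) give up the likelihood and introduce power weight functions, which are proportional to $\xi^{-\alpha}$ with $0\le\alpha\le1$. The generalized S-estimators of Danilov et al. (2012) also achieve consistency outside the likelihood framework. Golden et al. (2019) develop general asymptotic theory for misspecified likelihoods with missing data. We know of no work that asks *which other elliptical likelihoods satisfy the scaling condition, whatever the true generator is.*

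We solve this problem for positive, nonincreasing, continuously differentiable generators and data that are missing completely at random. If records of at least three different lengths occur, including complete ones, the Gaussian likelihood is the only solution. If exactly two lengths occur, there is precisely one solution for each $0\le\alpha<1$, up to scale. Its weight function behaves like $\xi^{-\alpha}$ at infinity and tends to Tyler's as $\alpha\to1$. Thus the powers and the range of $\alpha$ chosen by Frahm et al. (2018) are forced by the likelihood problem. We then show that estimated tuning parameters, in general, do not repair a regular likelihood with bounded scatter score. Finally, with complete data the information about shape does not depend on whether the generator is known (Bickel, 1982, Hallin and Paindaveine, 2006, Fortunati et al., 2025). With incomplete data and a generic scatter matrix, this survives only at the generators of our list.

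Our question is analogous to the one that Gourieroux et al. (1984) answer for pseudo-ML estimation of a mean. Here it leads to a nonlinear integral equation. Its Gaussian case is related to the equality case in the superadditivity of Fisher information (Carlen, 1991). We construct the other solutions by an entropy minimization that uses the alternating step of Blahut (1972). We prove their uniqueness by the sliding method (Berestycki and Nirenberg, 1991), in the form familiar from nonlocal traveling waves (Chen, 1997).

## 2. Notation and Definitions

Let $X=\mu+\Lambda VU$ be an elliptically distributed vector of $m\ge2$ attributes. Here $U$ is uniform on the unit sphere, the generating variate $V>0$ is independent of $U$, and $\Sigma=\Lambda\Lambda^\top$ is positive definite. The shape is $\Sigma$ up to a positive factor.

The response $R\in\{0,1\}^m\setminus\{0\}$ marks the observed attributes. We write $\pi_r=\mathrm P(R=r)$, denote the number of ones in $r$ by $|r|$, and put $D=\{|r|:\pi_r>0\}$. The following assumption holds throughout.

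**MCAR:** $R$ is independent of $X$, and $D$ contains $m$ and at least one smaller number.

The statistician chooses a working generator from the class $\mathcal G$ of positive, nonincreasing and continuously differentiable functions $g$ on $(0,\infty)$ such that $g(x^\top x)$ is a density on $\mathbb R^m$. We allow $g$ to be unbounded at zero. Two generators agree up to scale if one is proportional to $g(s\,\cdot)$, where $g$ is the other and $s>0$. The marginal generators are $g_m=g$ and

$$g_d(\xi)\propto\int_0^\infty g(\xi+t)\,t^{\frac{m-d}2-1}\,dt,\qquad d<m. \tag{1}$$

The weight functions are $w_d=-2g_d'/g_d\ge0$, and $\varphi_d(\xi)=w_d(\xi)\,\xi$.

A subscript $r$ selects the observed part of a vector or matrix. The operator $\langle\cdot\rangle$ restores the full size by inserting zeros. The ML-estimating equation for scatter is

$$\sum_{i=1}^n\Big\langle w_{|R_i|}(\xi_i)\,\widehat\Sigma_{R_i}^{-1}(X_{R_i}-\hat\mu_{R_i})(X_{R_i}-\hat\mu_{R_i})^\top\widehat\Sigma_{R_i}^{-1}-\widehat\Sigma_{R_i}^{-1}\Big\rangle=0,$$

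where $\xi_i$ is the squared Mahalanobis distance of the observed part $X_{R_i}$ of the $i$th record.

A $d$-dimensional margin of $X$ has the squared generating variate $V^2\beta_d$, where $\beta_d\sim\mathrm{Beta}(d/2,(m-d)/2)$ is independent of $V$ and $\beta_m=1$ (Cambanis et al., 1981). Hence the population version of the estimating equation at $(\mu,s\Sigma)$ is

$$\sum_{d\in D}\left(\frac{\mathrm E\,\varphi_d(V^2\beta_d/s)}{d}-1\right)A_d(\Sigma)=0,\qquad A_d(\Sigma)=\sum_{|r|=d}\pi_r\big\langle\Sigma_r^{-1}\big\rangle. \tag{2}$$

The estimator is *Fisher consistent for shape* at $(V,\Sigma)$ if (2) has a solution $s>0$. The location score has mean zero at $\mu$ by symmetry, whenever it is integrable, and is not considered further. Serial or spatial dependence between records does not affect (2).

We call $\Sigma$ *generic* if the matrices $A_d(\Sigma)$, $d\in D$, are linearly independent. All proofs are given in the appendix.

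**Proposition 1.** *Lebesgue-almost every $\Sigma$ is generic. If the missingness pattern is monotone, i.e., the possible sets of observed attributes are nested, then every $\Sigma$ is generic.*

For generic $\Sigma$, equation (2) says that a single number $s$ satisfies the critical scaling conditions $\mathrm E\,\varphi_d(V^2\beta_d/s)=d$ for all $d\in D$.

## 3. The Canonical Generators

Borrowing a term from Frahm et al. (2018), we call $g\in\mathcal G$ *canonical* if, for each $d\in D$, there is a real number $c_d$ such that

$$\mathrm E\,\varphi_d(\xi\beta_d)-d=c_d\big(\varphi_m(\xi)-m\big),\qquad\xi>0. \tag{3}$$

In this case the scaling condition for complete records implies all the others. Theorem 3 will show that (3) is also necessary for Fisher consistency at all elliptical distributions. The Gaussian generator satisfies (3) with $c_d=d/m$. The equation is nonlinear, since (1) determines $\varphi_d$ from $\varphi_m$.

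### 3.1. Two Record Lengths

This case covers all bivariate data. It also covers a single block of attributes that may be absent, and records with at most one missing value.

**Theorem 1.** *Let $D=\{d,m\}$. For each $0\le\alpha<1$ there is, up to scale, exactly one generator $g^{(\alpha)}\in\mathcal G$ that satisfies (3) with $c_d=\mathrm E(\beta_d^{1-\alpha})$. There are no other canonical generators in $\mathcal G$. Moreover:*

*(i) The generator $g^{(0)}$ is Gaussian.*

*(ii) For each $\alpha$, the function $w_m$ is nonincreasing and $\varphi_m$ is strictly increasing. There are constants $C_1,C_2>0$ such that*

$$w_m(\xi)\sim C_1\,\xi^{-\alpha}\quad(\xi\to\infty),\qquad g^{(\alpha)}(\xi)\sim C_2\,\xi^{-(m-d/c_d)/2}\quad(\xi\to0).$$

*In particular, $g^{(\alpha)}$ is unbounded if $\alpha>0$.*

*(iii) Fix the scale by $\varphi_m(1)=m$. Then $w_m(\xi)\to m/\xi$ and $w_d(\xi)\to d/\xi$ as $\alpha\to1$, locally uniformly on $(0,\infty)$.*

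The limits in (iii) are the weight functions of Tyler (1987). They belong to the function $\xi^{-m/2}$, which is not a proper generator.

For $m-d=2$ the family is explicit:

$$g^{(\alpha)}(\xi)\propto\xi^{-\alpha}\exp\big(-\xi^{1-\alpha}\big),\qquad g_d(\xi)\propto\exp\big(-\xi^{1-\alpha}\big).$$

Indeed, $\varphi_d(\xi)=2(1-\alpha)\xi^{1-\alpha}$ and $\varphi_m=\varphi_d+2\alpha$, so (3) holds with $c_d=d/(m-2\alpha)$. In this case the incomplete records receive an exact power weight.

### 3.2. Three or More Record Lengths

The families that belong to different values of $d$ meet only at the Gaussian generator.

**Theorem 2.** *If $D$ has at least three elements, then every canonical generator in $\mathcal G$ is Gaussian.*

Two consequences of Theorems 1 and 2 hold for every $D$. A bounded non-Gaussian generator is never canonical, and neither is a generator with bounded $\varphi_m$. This excludes the $t$-distribution as well as the non-Gaussian contaminated normal and power-exponential distributions.

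The power weight functions of Frahm et al. (2018) satisfy (3) with $c_d=d/m$, and for complete records they come from a power-exponential generator. It follows that, for $0<\alpha<1$, they are not the weights of an observed-data elliptical likelihood.

## 4. Estimation of Shape

### 4.1. Fixed Generator

**Theorem 3.** *Let $g\in\mathcal G$.*

*(i) If $g$ is canonical, then (2) has exactly one solution for every $\Sigma$ and every $V$ with $\mathrm E\,\varphi_m(V^2)<\infty$. It is the solution of the complete-data equation $\mathrm E\,\varphi_m(V^2/s)=m$.*

*(ii) If $g$ is not canonical, there is an absolutely continuous $V$ such that all expectations in (2) are finite and the complete-data equation has a solution, but (2) has no solution for any generic $\Sigma$.*

For the most popular robust likelihood, the normal distribution is already a counterexample.

**Proposition 2.** *Let $X$ be normally distributed, and let $g$ be the generator of a $t$-distribution with $0<\nu<\infty$ degrees of freedom. Then (2) has no solution for any generic $\Sigma$.*

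The obstacle is the likelihood relation (1), because bounded M-estimating functions that satisfy all scaling conditions are easy to construct. Let $d_0=\min D$, choose a bounded function $\varphi_{d_0}$, and for $d>d_0$ define

$$\varphi_d(\xi)=\frac d{d_0}\,\mathrm E\,\varphi_{d_0}(\xi\beta),\qquad\beta\sim\mathrm{Beta}\Big(\frac{d_0}2,\frac{d-d_0}2\Big).$$

The product of independent variables $\beta$ and $\beta_d$ is distributed like $\beta_{d_0}$. Hence all scaling conditions reduce to the one for $d_0$.

### 4.2. Estimated Tuning Parameters

In practice, the degrees of freedom are often estimated together with the scatter matrix. More generally, consider a family $\{g_\tau\}\subseteq\mathcal G$, where $\tau$ ranges over an open subset of $\mathbb R^l$. The scores for $(s,\tau)$ are the derivatives of the log-likelihood evaluated at $(\mu,s\Sigma,\tau)$. We use the following conditions.

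**B1:** For every $\tau$, the function $\varphi_m$ is bounded and has a limit greater than $m$ at infinity.

**B2:** The generators can be differentiated with respect to $\tau$, also under the integral in (1). At each member of the family, the complete-data scores for $(s,\tau)$ have mean zero and a finite, nonsingular covariance matrix. The Jacobian of their expectation at the true parameter is minus this matrix.

**B3:** Suppose that $V$ comes from a member of the family, or that $\log V^2$ has a smooth density with compact support. Then, for each $d\in D$, the expected scores are continuously differentiable in $(s,\tau)$ and the expected absolute scores are locally bounded.

B1 expresses robustness, whereas B2 and B3 are regularity conditions. We fix the conditional distribution of $R$ given $|R|<m$ and let $t=\mathrm P(|R|<m)$ vary. The set of generic matrices does not depend on $t$.

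**Theorem 4.** *Assume B1–B3 and fix $\tau_0$. For all but countably many $t\in(0,1)$, there is a generating variate $V$ with the following properties.*

*(i) With complete data, the population likelihood equations for scatter and $\tau$ have a solution of the form $(s\Sigma,\tau)$.*

*(ii) With incomplete data, they have no solution of this form for any generic $\Sigma$.*

*The ratio between the density of $V$ and its density under $g_{\tau_0}$ can be made uniformly as close to one as desired. For the $t$-family with estimated $\nu\in(0,\infty)$, the conclusion holds for every $t\in(0,1)$.*

These results locate the failure of Fisher consistency. They do not quantify the resulting bias.

### 4.3. Unknown Generator

Now suppose that the records are independent, that $\mu$ is known, and that $g$ is the true generator. We compare the efficient Fisher information for shape in two models. In the first, only $\Sigma$ is unknown, and its scale is a nuisance parameter. In the second, the density of $V$ is unknown as well.

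**Theorem 5.** *Let $g\in\mathcal G$ be the true generator, let $\mathrm E\,\varphi_m^2(V^2)<\infty$, and let $\Sigma$ be generic. The two information matrices coincide if and only if $g$ is canonical.*

Under these assumptions, any positive proportion of incomplete records therefore rules out adaptive estimation of shape at every bounded non-Gaussian generator.

## A. Proofs

### A.1. Preliminaries

Fix $g\in\mathcal G$ and $d<m$. Put $p=d/2$, $q=m/2$, $h=q-p$ and $\varepsilon=\log\beta_d$. The density of $-\varepsilon$ is

$$k(x)=\frac{e^{-px}(1-e^{-x})^{h-1}}{\mathrm B(p,h)},\qquad x>0.$$

It has exact order $x^{h-1}$ on $(0,1]$ and $e^{-px}$ on $[1,\infty)$. The letters $b$ and $C$ denote positive constants that may change from line to line. Define

$$F(y)\propto e^{qy}g(e^y),\qquad H(z)=\int_0^\infty F(z+x)k(x)\,dx\propto e^{pz}g_d(e^z).$$

If $F$ is normalized, these are the densities of $Y=\log V^2$ and $Z=Y+\varepsilon$ in the working model. Further, let

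$$L=-\log F,\qquad M=-\log H,\qquad\rho=L'=\frac{\varphi_m(e^y)-m}2,\qquad u=e^{-y}(\rho+q)=\frac{w_m(e^y)}2.$$

We use the Markov operators

$$Kf(y)=\mathrm Ef(y+\varepsilon),\qquad Sf(z)=\frac1{H(z)}\int_0^\infty f(z+x)F(z+x)k(x)\,dx,\qquad P=KS.$$

Thus $Sf(z)=\mathrm E(f(Y)\mid Z=z)$, and $K$ is the adjoint of $S$. The operator $P$ has a positive transition density, preserves the measure $F(y)\,dy$, and is self-adjoint and positive semidefinite on $L^2(F)$. We write $P_d$ if $d$ varies, with $P_m=I$.

Since $g$ is nonincreasing, $F(y)\le e^q\int_{y-1}^yF$. Hence $F$, and likewise $H$, is bounded and vanishes at $\pm\infty$. Together with $\rho\ge-q$, this shows that $F'=-\rho F$ is integrable with integral zero. Differentiating the definition of $H$ and equation (1) gives

$$M'=S\rho=\frac{\varphi_d(e^z)-d}2=e^zSu-p>-p.$$

Thus $M$ is bounded below and $M(z)+pz$ is increasing. For $z\le0$, both $|M(z)|$ and $\int_{z-1}^z|M'|$ are therefore $O(1+|z|)$. Consequently $KM$ is continuously differentiable with derivative $P\rho$. Condition (3), with $c=c_d$, becomes

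$$P\rho=c\rho. \tag{4}$$

Let $\widetilde K$ be defined like $K$ with $p+1$ in place of $p$ and the same $h$, and put $\widetilde P=\widetilde KS$. The operator $S$ is unchanged if $F$ is replaced by $e^yF$ and $k$ by a multiple of $e^{-x}k$. Hence $\widetilde P$ preserves the measure $e^yF(y)\,dy$. Both $u$ and $e^{-y}$ are integrable with respect to this measure, and

$$P\rho=\frac pq\,e^y\,\widetilde Pu-p. \tag{5}$$

**Lemma 1.** *(i) Let $Q$ be a Markov operator with a positive transition density and a $\sigma$-finite invariant measure equivalent to Lebesgue measure. Let $f$ be integrable. If $f$ takes both signs, then $\|Qf\|_1<\|f\|_1$. If $Qf=f$, then $f$ is almost everywhere constant.*

*(ii) If $f$ is nondecreasing and $S|f|<\infty$, then $Sf$ is nondecreasing. For $z_1<z_2$ we have $Sf(z_1)<Sf(z_2)$, unless $f$ is constant on $(z_2,\infty)$.*

*Proof.* (i) If $f-t$ takes both signs, then $Q(f-t)^\pm>(Qf-t)^\pm$ almost everywhere. The choice $t=0$ gives the first claim. If $Qf=f$ is not constant, then, after a possible change of sign, there is such a $t>0$. The function $(f-t)^+$ is integrable, and the strict inequality contradicts invariance.

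(ii) It suffices to show that

$$\mathrm P(e^Y>t\mid e^Z=\xi)=\frac{\int_t^\infty g(v)(v-\xi)^{h-1}dv}{\int_0^\infty g(\xi+v)v^{h-1}dv}$$

is strictly increasing in $\xi<t$. For $h\le1$, the numerator is nondecreasing and the denominator is strictly decreasing. For $h>1$, write the odds of the event as

$$\int_t^\infty g(v)\Big(\frac{v-\xi}{t-\xi}\Big)^{h-1}dv\Big/\int_\xi^tg(v)\Big(\frac{v-\xi}{t-\xi}\Big)^{h-1}dv.$$

Again the numerator is nondecreasing and the denominator is strictly decreasing. ∎

### A.2. The Tails of a Solution

**Lemma 2.** *Suppose that (4) holds. Then $p/q\le c<1$ and $u$ is nonincreasing. With $a=p/c$, we have $\rho>-a$ and $\rho(-\infty)=-a$, and $L(y)+ay$ has a finite limit at $-\infty$. If $c=p/q$, then $g$ is Gaussian.*

*Proof.* Since $\rho$ takes both signs, Lemma 1 gives $|c|<1$. By (4), $KM-cL$ is constant. Both $KM$ and $L$ tend to infinity at $-\infty$, so $c>0$. After multiplying $F$ by a suitable constant, we have

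$$KM=cL. \tag{6}$$

Jensen's inequality yields $F^c\le KH$, i.e., $F\le F^{1-c}KH$. Choose $cp<\gamma<p$. For $\eta>0$, let $N_\eta=\sup_yF(y)/(e^{\gamma y}+\eta)$, which is finite. Then

$$KH(y)\le N_\eta\,\mathrm E(\beta_d^{-\gamma})\,(e^{\gamma y}+\eta).$$

Outside a compact set that does not depend on $\eta$, we have $F^{1-c}\,\mathrm E(\beta_d^{-\gamma})\le1/2$. So the supremum $N_\eta$ is attained on this set and stays bounded as $\eta\to0$. It follows that $F\le(KH)^{1/c}\le Ce^{\gamma y/c}$, and hence $\int F(y)e^{-py}dy<\infty$.

By monotone convergence in (1), this means that $g_d(0+)<\infty$. Thus $M(z)+pz$ has a finite limit at $-\infty$, and its derivative is positive. By (6), $L(y)+ay$ has the same two properties. Since $L(y)+qy$ is nondecreasing, we must have $a\le q$, i.e., $c\ge p/q$.

With $\theta=a/q\le1$, equations (4) and (5) give

$$u=\theta\widetilde Pu+(1-\theta)\,q\,e^{-y}.$$

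If $\theta=1$, then $u$ is constant by Lemma 1(i), so $g$ is Gaussian. If $\theta<1$, then $u=(1-\theta)q\sum_{n\ge0}\theta^n\widetilde P^n(e^{-y})$ in $L^1(e^yF)$. Every term is nonincreasing by Lemma 1(ii), and so is the continuous function $u$.

The monotonicity of $u$ implies that, for every $\eta>0$,

$$\frac{L(y+\eta)-L(y)+q\eta}{e^\eta-1}\le\rho(y)+q\le\frac{L(y)-L(y-\eta)+q\eta}{1-e^{-\eta}}. \tag{7}$$

Letting $y\to-\infty$ and then $\eta\to0$ gives $\rho(-\infty)=-a$. ∎

From now on, $\kappa\in(0,1]$ denotes the unique solution of $\mathrm E(\beta_d^\kappa)=c$, and $\alpha=1-\kappa$. Note that $k_\kappa(x)=e^{-\kappa x}k(x)/c$ is a probability density.

**Lemma 3.** *Let $f$ be nondecreasing and bounded below, with $f(\infty)\in(0,\infty]$ and $cf\ge Kf$. Then $\liminf_{y\to\infty}e^{-\kappa y}f(y)>0$.*

*Proof.* The tail of $-\varepsilon$ has exact order $e^{-px}$. Hence, uniformly in $y>y_0$,

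$$\mathrm P(y+\varepsilon\le y_0-x\mid y+\varepsilon\le y_0)\le Ce^{-px}.$$

We can therefore choose $y_0$ so large that $f(y_0)>0$ and $\mathrm E(f(y+\varepsilon)\mid y+\varepsilon\le y_0)\ge b$ for all $y>y_0$.

Start a random walk $W_n$ with increments distributed like $\varepsilon$ at $y>y_0$, and let $T$ be its first entrance time into $(-\infty,y_0]$. Iterating $f\ge Kf/c$ and dropping the nonnegative remainder gives $f(y)\ge b\,\mathrm E(c^{-T})$. The walk whose downward steps have density $k_\kappa$ also enters $(-\infty,y_0]$ almost surely. Thus $\mathrm E(c^{-T}e^{\kappa(W_T-y)})=1$, which implies $\mathrm E(c^{-T})\ge e^{\kappa(y-y_0)}$. ∎

**Lemma 4.** *Suppose that (4) holds, and put $j=M-L$. There is a $\lambda>0$ such that, as $y\to\infty$,*

$$L(y)\sim\lambda e^{\kappa y},\qquad\rho(y)\sim\kappa\lambda e^{\kappa y},\qquad j(y)=h\kappa y+O(1).$$

*Proof.* Normalize $F$ by (6), and let $\underline L(y)=\inf_{[y,\infty)}L$. We have $M\ge\underline L$, so $cL\ge K\underline L$. The right-hand side is nondecreasing, and therefore $c\underline L\ge K\underline L$. Lemma 3 shows that $L$ and $M$ are at least $be^{\kappa y}$ for large $y$.

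For an upper bound, we use

$$e^{-j(z)}=\int_0^\infty\exp\Big(-\int_z^{z+x}\rho\Big)k(x)\,dx. \tag{8}$$

Since $u$ is nonincreasing, $\rho(z+x)\le e\,(\rho(z)+q)$ for $0\le x\le1$. Restrict the integral to $x\le1/(1+q+\rho(z))$, and then apply (7) with $\eta=1$. As $L$ is bounded below, this gives

$$j\le h\log(1+q+\rho)+C\le h\log(1+|L|)+C. \tag{9}$$

By (6), $cL=KL+Kj$. Hence $\ell(y)=e^{-\kappa y}L(y)$ solves, for $y\ge0$, the renewal equation

$$\ell(y)=\int_0^y\ell(y-x)k_\kappa(x)\,dx+f(y),\qquad f(y)=\frac{e^{-\kappa y}}c\Big(Kj(y)+\int_y^\infty L(y-x)k(x)\,dx\Big).$$

Both $L$ and $j$ are $O(1+|y|)$ on the negative half-line. With $\ell^*(y)=\max_{[0,y]}|\ell|$, inequality (9) yields

$$f(x)\le C(1+x)e^{-\kappa x}\big\{1+\log(1+\ell^*(y))\big\},\qquad0\le x\le y.$$

The function $\ell$ is the convolution of $f$ with the renewal measure, which is uniformly bounded on intervals of unit length (Feller, 1971, Ch. XI). Since $\ell$ is bounded below, we get $\ell^*(y)\le C\{1+\log(1+\ell^*(y))\}$. Thus $\ell$ is bounded, and both $L$ and $M$ have exact order $e^{\kappa y}$.

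Next, $M'+p>0$ implies, for every $x>1$,

$$c\rho(y)+p=K(M'+p)(y)\ge\Big(\min_{[1,x]}k\Big)\big(M(y-1)-M(y-x)\big).$$

For a sufficiently large fixed $x$, the right-hand side is eventually at least $be^{\kappa y}$. Together with (7), this shows that $\rho$ has exact order $e^{\kappa y}$. Now (8), the bound $k(x)\le Cx^{h-1}$, and (9) give $j(y)=h\kappa y+O(1)$.

Finally, $f$ is continuous and $O((1+y)e^{-\kappa y})$, so it is directly Riemann integrable. The density $k_\kappa$ has a finite mean. By the key renewal theorem (Feller, 1971, Ch. XI), $\ell$ has a finite limit $\lambda$, which is positive by the first step. The statement about $\rho$ follows from (7). ∎

### A.3. Proof of Proposition 1

The matrix $\Lambda^\top\langle\Sigma_r^{-1}\rangle\Lambda$ is the orthogonal projection onto the span of the rows of $\Lambda$ selected by $r$. Nested nonzero projections of different ranks are linearly independent, which proves the second claim.

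In general, take $\Lambda_{ij}=(i\eta)^{j-1}$. Vandermonde matrices are regular, so any $d$ rows span the same space as the rows of a matrix $[\,I_d\ \ O(\eta)\,]$. As $\eta\to0$, the matrix $\Lambda^\top A_d(\Sigma)\Lambda$ thus tends to a positive multiple of the projection onto the first $d$ coordinates. Hence some $\Sigma$ is generic. The Gram determinant of the matrices $A_d(\Sigma)$ is then a nonzero rational function of $\Sigma$ and vanishes only on a null set. ∎

### A.4. Proof of Theorem 1

Lemma 2 determines the possible values of $c$ and proves (i). Fix $c\in[p/q,1)$.

**Existence.** Let $\mathcal M$ be the set of probability densities $F$ that arise from $\mathcal G$ and have nondecreasing $\rho$ and nonincreasing $u$. It contains the Gaussian case. With the entropy $\mathcal E(F)=-\int F\log F$, we minimize

$$J(F)=\mathcal E(H)-c\,\mathcal E(F)$$

over $\mathcal M$. By translation invariance we may require $\rho(0)=0$, so that $F(0)=\max F\le q$. Convolution increases entropy, and hence

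$$J(F)\ge(1-c)\,\mathcal E(F)\ge-(1-c)\log F(0).$$

Along a minimizing sequence, $F_n(0)$ is thus bounded away from zero. Log-concavity gives a common bound $F_n(y)\le Ce^{-b|y|}$, and a bound of the same form follows for $H_n$. The functions $\log(\rho_n+q)$ are nondecreasing, 1-Lipschitz, and equal to $\log q$ at zero. By the Arzelà–Ascoli theorem, a subsequence of $F_n$ converges to some $F\in\mathcal M$. The entropies converge by dominated convergence, so $F$ is a minimizer.

The function $KM$ is convex by Lemma 1(ii) and tends to infinity at both ends. Hence we can define a probability density $\widehat F=\exp(-KM/c-\zeta)$, where $\zeta$ is a constant. By (5),

$$\hat\rho=P\rho/c,\qquad\hat u=\theta\widetilde Pu+(1-\theta)qe^{-y},\qquad\theta=\frac p{qc}\le1.$$

Lemma 1(ii) shows that $\widehat F\in\mathcal M$. Gibbs' inequality gives

$$\mathcal E(\widehat H)\le\int\widehat HM=\int\widehat F\,KM=c\,\mathcal E(\widehat F)-c\zeta,$$

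so $J(\widehat F)\le-c\zeta$. On the other hand, $J(F)=c\int F\log(F/\widehat F)-c\zeta$. Minimality forces $F=\widehat F$, which implies (4).

**Uniqueness.** Let $F_0$ be the solution just constructed, and let $F$ be any solution with the same $c$. Normalize both by (6). The translates $F_t=F_0(\cdot-t)$ satisfy (6), too. A subscript $t$ refers to $F_t$, and symbols without a subscript refer to $F$. Put $\delta_t=L-L_t$. Since $H_t/H=S(e^{\delta_t})$, we have

$$c\,\delta_t=K\log S(e^{\delta_t}). \tag{10}$$

*Step 1. For each $t_0$ there is a $y_0$ such that, for all $t\ge t_0$, the inequality $\delta_t'\ge0$ on $[y_0,\infty)$ implies $\delta_t'\ge0$ on $\mathbb R$.*

By Lemma 2, we can choose $y_0$ so small that the total variation of $\delta_t$ on $(-\infty,y_0]$ is at most $\log2$ for all $t\ge t_0$. By Lemma 1(ii) and monotone convergence in (1), we can also achieve

$$\sup_z\mathrm P(Y\le y_0\mid Z=z)=\frac{\int_{-\infty}^{y_0}F(y)e^{-py}dy}{\int F(y)e^{-py}dy}\le\frac c4.$$

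Let $N(f)=\int(f')^-$ denote the negative variation. Suppose that $\delta=\delta_t$ is nondecreasing on $[y_0,\infty)$, and put $v=\inf e^\delta>0$. Then $e^\delta\le2v$ on $(-\infty,y_0]$. Write $e^\delta=f_1+f_2$ with $f_2(y)=\int_y^\infty((e^\delta)')^-$. The function $f_1$ is nondecreasing. The function $f_2$ is nonincreasing, vanishes on $[y_0,\infty)$, and is at most $2vN(\delta)$.

By Lemma 1(ii), $Sf_1$ is nondecreasing, whereas $Sf_2$ is nonincreasing with values in $[0,cvN(\delta)/2]$. Since $S(e^\delta)\ge v$, we obtain $N(\log S(e^\delta))\le cN(\delta)/2$. The operator $K$ does not increase $N$, so (10) gives $N(\delta)\le N(\delta)/2$. As $N(\delta)$ is finite, it is zero.

*Step 2. There is a smallest $t$ such that $\delta_t'\ge0$ on $\mathbb R$.*

Take the number $y_0$ that belongs to $t_0=0$. By Lemmas 2 and 4, $\rho+a\ge be^{\kappa y}$ on $[y_0,\infty)$. They also show that, for every $\eta>0$, we have $\rho_0+a\le\eta+C_\eta e^{\kappa y}$ on $\mathbb R$. With $\eta=be^{\kappa y_0}/2$, it follows that $\rho_t\le\rho$ on $[y_0,\infty)$ for large $t$. Step 1 extends this to $\mathbb R$. The set of all such $t$ is closed, and it is bounded below because $\rho_0(\infty)=\infty$.

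*Step 3. For this $t$, the function $\delta=\delta_t$ is constant.*

Suppose not. By Lemma 1(ii), $\log S(e^\delta)$ is nondecreasing on $\mathbb R$ and strictly increasing near $-\infty$. Thus (10) implies $\delta'>0$ everywhere.

We claim that $\delta(\infty)>0$. Otherwise $\delta$ is negative, and it is bounded by Lemma 2. Jensen's inequality, applied to $H/H_t=S_t(e^{-\delta})$, gives $c\delta\le KS_t\delta$. Integrating against $F_t$ yields $c\int\delta F_t\le\int\delta F_t<0$, which contradicts $c<1$.

Since $Y\ge Z$, we have $S(e^\delta)\ge e^\delta$ and hence $c\delta\ge K\delta$. Lemmas 3 and 4 now imply $\lim_{y\to\infty}\rho(y)/\rho_t(y)>1$. So there are $\eta\in(0,1)$ and $y_1$ such that $\rho_{t'}\le\rho_{t-\eta}\le\rho$ on $[y_1,\infty)$ for all $t'\ge t-\eta$.

Take $y_0$ from Step 1 with $t_0=t-1$. Because $\delta'>0$, the inequality $\rho_{t'}\le\rho$ also holds on $[y_0,y_1]$ if $t'<t$ is close to $t$. By Step 1 it holds on $\mathbb R$, contrary to the minimality of $t$. Therefore $F$ is proportional to a translate of $F_0$, which is uniqueness up to scale.

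**Properties (ii) and (iii).** The asymptotic relations follow from Lemmas 2 and 4. The function $\rho$ is nondecreasing and unbounded, so $S\rho$ and $\rho=KS\rho/c$ are strictly increasing by Lemma 1(ii).

For (iii), let $c_n\to1$, and normalize the solutions by $\rho_n(0)=0$ and $F_n(0)=1$. As in the existence proof, every subsequence has a further subsequence along which $\rho_n\to\rho$ locally uniformly. Then $F_n\to F\le1$ and $H_n\to H$. The bound $0\le M_n(z)\le M_n(y)+p(y-z)$ for $z\le y$ gives $KM_n\to KM$. Hence $KM-L$ is constant.

The limit $F$ need not be integrable. However, it is bounded and $\int|\rho|F\le2$, so the differentiation and invariance statements of Section A.1 still apply. Thus $P\rho=\rho$, and Lemma 1(i) gives $\rho\equiv\rho(0)=0$. It follows that the convex functions $M_n$ tend to zero, and so do their derivatives, locally uniformly. This means that $\varphi_m\to m$ and $\varphi_d\to d$. ∎

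### A.5. Proof of Theorem 2

Let $d_1<d_2<m$ belong to $D$, and use the subscripts 1 and 2 for the corresponding objects. By Lemma 4, the growth of $\rho$ determines $\kappa$, so $\kappa$ is the same for both dimensions. Integration of (4) gives

$$(c_iI-K_i)L=K_ij_i+\text{const},\qquad i=1,2.$$

The right-hand side is $O(1+|y|)$ on $\mathbb R$ and equals $h_i\kappa y+O(1)$ as $y\to\infty$. Apply $c_2I-K_2$ to the first equation and $c_1I-K_1$ to the second. Convolution operators commute, so the left-hand sides agree. Comparing the slopes at infinity yields

$$\frac{1-c_1}{q-p_1}=\frac{1-c_2}{q-p_2}.$$

We have $c_i=G(p_i)/G(q)$, where $G(x)=\Gamma(x+\kappa)/\Gamma(x)$. Hence the points of the graph of $G$ over $p_1,p_2,q$ are collinear.

The number $G(x)$ is the $\kappa$th moment of a Gamma variable with shape $x$. For $0<\kappa<1$, this gives

$$G(x)=\frac\kappa{\Gamma(1-\kappa)}\int_0^\infty\big(1-(1+v)^{-x}\big)v^{-\kappa-1}dv,$$

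which is strictly concave in $x$. Therefore $\kappa=1$, and $g$ is Gaussian by Lemma 2. ∎

### A.6. Proof of Theorem 3

(i) Under (3), equation (2) reads

$$\big(\mathrm E\,\varphi_m(V^2/s)-m\big)\sum_{d\in D}\frac{c_d}dA_d(\Sigma)=0.$$

The sum is nonzero because all $c_d$ are positive. By Theorems 1 and 2, $\varphi_m$ increases strictly from a value below $m$ to infinity, and $\varphi_m(v\xi)\le v\varphi_m(\xi)$ for $v\ge1$. Thus $\mathrm E\,\varphi_m(V^2/s)$ is finite, continuous and strictly decreasing in $s$, and it crosses the level $m$.

For (ii), and again for Theorem 4, we need a transversality argument.

**Lemma 5.** *Let $\Psi_0,\Psi_1,\ldots$ be continuously differentiable maps from an open set $O\subseteq\mathbb R^n$ into a Euclidean space. Suppose that the span of $\{\Psi_i(\eta):i\ge1\}$ has dimension at least $n$ for every $\eta$, and at least $n+1$ for almost every $\eta$. Then there are weights $\omega_i>0$, smaller than any prescribed positive sequence, such that $\Psi_0+\sum_{i\ge1}\omega_i\Psi_i$ has no zero in $O$.*

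*Proof.* Draw the $\omega_i$ independently and uniformly from intervals $(0,e_i)$. Choose the $e_i$ so small that the series and its derivative converge locally uniformly. Fix $n'\in\{n,n+1\}$, a set of $n'$ indices, and a set of $n'$ coordinates. Condition on the weights with other indices.

On the open set where the corresponding minor is nonzero, a zero at $\eta$ determines the $n'$ selected weights as a continuously differentiable function of $\eta$. If $n'=n+1$, the image of this function is a null set. If $n'=n$, the image of the exceptional null set is a null set. Countably many such choices cover all $\eta$, so almost surely there is no zero. ∎

Let $G_1,G_2,\ldots$ be the rational translates and positive rational dilates of a smooth probability density with compact support. A locally integrable function that is orthogonal to all $G_i$ vanishes almost everywhere. Consequently, for a vector $\psi$ of locally integrable functions, the vectors $\int\psi G_i$ span a space of the same dimension as the components of $\psi$.

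(ii) If $g$ is not canonical, the continuous functions $P_d\rho$, $d\in D$, span a space of dimension at least two. Apply Lemma 5 with $\eta=\log s$, $\Psi_0=0$ and

$$\Psi_i(\eta)=\Big(\int P_d\rho(y-\eta)\,G_i(y)\,dy\Big)_{d\in D}.$$

Let $\log V^2$ have a density proportional to $\sum_i\omega_iG_i$. Then no $s$ satisfies all scaling conditions, so (2) has no solution for generic $\Sigma$.

If the weights decrease quickly enough, all expectations are finite and $\eta\mapsto\mathrm E\,L(\log V^2-\eta)$ can be differentiated term by term. This function tends to infinity at both ends by Fatou's lemma. Its minimizer solves the complete-data equation. ∎

### A.7. Proof of Proposition 2

Here $\varphi_d(\xi)=(d+\nu)\xi/(\nu+\xi)$, and we may take $V^2\beta_d\sim\chi_d^2$. The scaling condition is equivalent to $\mathrm E(\nu+\chi_d^2/s)^{-1}=(\nu+d)^{-1}$. The left-hand side equals $\int_0^\infty e^{-\nu x}(1+2x/s)^{-d/2}dx$. After the substitution $1+2x/s=e^{2z}$, the condition becomes

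$$\int_0^\infty e^{-dz}\Big\{s\exp\Big(2z-\frac{\nu s}2\big(e^{2z}-1\big)\Big)-e^{-\nu z}\Big\}\,dz=0.$$

The logarithm of the ratio of the two terms in braces is strictly concave. Hence their difference changes sign at most twice. A Laplace transform has no more real zeros in the interior of its domain than its integrand has sign changes (Pólya and Szegő, 1976, Part V). So, for fixed $s$, at most two numbers $d>-\nu$ solve the equation, and $d=0$ is one of them. No $s$ can therefore serve two elements of $D$. ∎

### A.8. Proof of Theorem 4

Fix $\tau$ and normalize $F=F_\tau$. Put $f_0=\rho$ and $f_i=\partial\log F_\tau/\partial\tau_i$ for $i=1,\ldots,l$. By B2, these functions span a subspace $\mathcal H_\tau$ of $L^2(F)$ of dimension $l+1$. Define

$$Q=\sum_{d<m}\mathrm P\big(|R|=d\,\big|\,|R|<m\big)P_d,\qquad\Pi_t=(1-t)I+tQ.$$

The operator $\Pi_t$ is invertible for $0\le t<1$, since $Q$ is positive semidefinite.

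We first show that *no nonzero polynomial $\chi$ satisfies $\chi(Q)\rho=0$*. Suppose that $\chi$ is such a polynomial of minimal degree. The operator $Q$ preserves the limit at $+\infty$ of a bounded function, and $\rho(\infty)>0$ by B1. Hence $\chi(1)=0$, so $\chi(x)=(x-1)\chi_1(x)$. The function $\chi_1(Q)\rho$ is fixed by $Q$ and has mean zero. It vanishes by Lemma 1(i), contrary to minimality.

Let $E_t=\{\tau:\Pi_t^{-1}\rho\in\mathcal H_\tau\}$. Suppose that $\tau$ belongs to $E_t$ for $l+1$ different values $t\in(0,1)$. Together with $t=0$, this gives $l+2$ linearly dependent functions $\Pi_t^{-1}\rho$. The rational functions $1/(1-t+tx)$ are linearly independent. Clearing denominators thus produces a nonzero polynomial with $\chi(Q)\rho=0$, which is impossible. Hence each $\tau$ belongs to at most $l$ of the sets $E_t$, $0<t<1$.

Now suppose that $(s\Sigma,\tau)$ solves the population equations and that $\Sigma$ is generic. The equation for scatter gives $\mathrm E\,P_d\rho(\log V^2-\log s)=0$ for all $d\in D$. By B2, the equation for $\tau_i$ is $\mathrm E\,\Pi_tf_i(\log V^2-\log s)=0$. With $\eta=(\log s,\tau)$, we thus have $\mathrm E\,\psi_\eta(\log V^2)=0$, where

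$$\psi_\eta(y)=\big(\rho,\Pi_tf_0,\ldots,\Pi_tf_l\big)(y-\log s).$$

The components of $\psi_\eta$ span a space of dimension $l+1$ if $\tau\in E_t$, and of dimension $l+2$ otherwise. Put $G_0=F_{\tau_0}$ and $\Psi_i(\eta)=\int\psi_\eta G_i$ for $i\ge0$. These maps are continuously differentiable by B3. In particular, $E_t$ is relatively closed, being described by vanishing minors. As each $\tau$ lies in at most $l$ of these sets, only countably many of them have positive Lebesgue measure.

For every other $t$, Lemma 5 applies. A density of $\log V^2$ proportional to $G_0+\sum_i\omega_iG_i$ then satisfies (ii). If the weights are small enough, all scores are integrable and the ratio of this density to $G_0$ is uniformly close to one. Under $G_0$, the expected complete-data score has a zero with nonsingular Jacobian. Such a zero persists under a small $C^1$-perturbation, which proves (i).

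The $t$-family satisfies B1–B3. Indeed, its margins are $t$-distributions, and the scores and their parameter derivatives are $O(1+\log(1+\xi))$, locally uniformly in $(s,\nu)$. The function $\rho$ is bounded and nonzero. The score $f_1$ for $\nu$ is bounded above and tends to $-\infty$ at $+\infty$, so the two are linearly independent. It also follows that $\Pi_tf_1$ tends to $-\infty$. A relation $\rho=\Pi_t(a_0\rho+a_1f_1)$ would therefore force $a_1=0$ and give a nonzero polynomial with $\chi(Q)\rho=0$. Thus $E_t$ is empty for every $t\in(0,1)$. ∎

### A.9. Proof of Theorem 5

No information is lost if and only if the efficient shape scores of the first model are orthogonal to all nuisance scores of the second (see Fortunati et al., 2025, Lemma II.2). These efficient scores span the set of scatter scores that are orthogonal to the scale score.

Write $S_d$ for the operator $S$ in dimension $d$, with $S_m=I$, and let $\xi$ be the observed squared Mahalanobis distance. The nuisance scores are $S_{|R|}f(\log\xi)$, where $f\in L^2(F)$ has mean zero. The scale score corresponds to $f=\rho$.

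Consider the scatter score in the direction of a symmetric matrix $B$. Given $\xi$ and $R=r$ with $|r|=d$, its conditional expectation is $d^{-1}\operatorname{tr}(\Sigma_r^{-1}B_r)\,S_d\rho(\log\xi)$. Its covariance with a nuisance score is therefore

$$\int\Big(\sum_{d\in D}b_d\,P_d\rho\Big)fF,\qquad b_d=\frac{\operatorname{tr}(A_d(\Sigma)B)}d.$$

Since $\Sigma$ is generic, the vector $(b_d)_{d\in D}$ can be chosen freely. All functions $P_d\rho$ have mean zero. Hence no information is lost if and only if every element of their span that is orthogonal to $\rho$ vanishes. This span contains $P_m\rho=\rho$. So the condition holds exactly if every $P_d\rho$ is a multiple of $\rho$, which is (3). ∎
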